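# The exponential secant BFGS method can be slower than steepest descent on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo, Wu, Ruan and Qiu recently proposed a BFGS method whose secant equation comes from an exponential model of the gradient and is protected by a curvature safeguard $\epsilon$. This equation is not exact on quadratics. We determine the resulting worst-case cost, measured by the number of iterations needed to halve the error in the objective, when the Hessian has extreme eigenvalues $1$ and $\kappa>1$. In two variables, with exact line searches and the identity as initial matrix, the cost is $\Theta(\kappa^2)$ for large $\kappa$ and $\epsilon\le4/\kappa^2$. Steepest descent needs $O(\kappa)$ iterations there, and classical BFGS needs at most two. With an arbitrary initial matrix, the cost in the same setting is $\Theta((\kappa-1)/\epsilon)$ for small $\epsilon$. With arbitrary strong Wolfe steps and initial eigenvalues in $[\epsilon,1/\epsilon]$, it is $\Theta(\epsilon^{-2})$ as $\epsilon\to0$, for each fixed quadratic of this kind in any dimension. All results are in exact arithmetic.

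**Keywords:** quasi-Newton method; BFGS; modified secant equation; Wolfe line search; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C53, 90C60

## 1. Introduction

A system $F(x)=0$, $x\in\mathbb R^N$, with symmetric Jacobian can be solved by minimizing $f=\frac12\|F\|^2$ with the iteration

$$x^{k+1}=x^k+\lambda^kd^k,\qquad B^kd^k=-g^k,\qquad g^k=\nabla f(x^k).\tag{1.1}$$

Write $f^k=f(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. The classical BFGS update imposes $B^{k+1}s^k=y^k$. Zhang et al. [2] and Zhang and Xu [3] use function values to correct $y^k$, by a polynomial model of the gradient along the step. Zhang et al. [1] use the model $a+be^\tau+ce^{2\tau}$ instead, where $\tau$ is arc length. They obtain a higher-order curvature estimate and local superlinear convergence, but no global bound.

Much is known about the classical update. With exact line searches it minimizes a strictly convex quadratic in at most $N$ steps [4]. Powell [5] and Byrd and Nocedal [6] prove global convergence on convex problems by estimating the trace and determinant of $B^k$. Jin et al. [7] and Rodomanov [8] give explicit global rates. On the negative side, Powell [9] studies how a poor initial matrix delays the unit-step BFGS and DFP methods on a quadratic in two variables; this is the work closest in spirit to ours. Powell [10] and Dai [11] construct nonconvex counterexamples, and recent counterexamples for BFGS-type and DFP methods are given in [12, 13].

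The corrections of [2, 3] vanish on quadratics. The correction of [1] does not, because its model space does not contain $\tau$. We ask how much this can cost on the simplest problem, a linear system $F(x)=Jx$ with $J$ symmetric and nonsingular. Then

$$f(x)=\tfrac12x^TAx,\qquad A=J^2,\qquad \lambda_{\min}(A)=1,\quad\lambda_{\max}(A)=\kappa>1,\tag{1.2}$$

after a normalization: multiplying $f$, $B^0$ and the safeguard $\epsilon$ by the same positive constant does not change the iterates.

Let $K$ be the least $k$ with $f^k\le f^0/2$. We prove the following bounds on the worst case of $K$ over the initial data and admissible steps.

| Steps | Initial matrix | Lower bound, $N\ge2$ | Upper bound |
|---|---|---|---|
| exact | $B^0=I$ | $\kappa^2/100$, if $\kappa\ge10^5$ and $\epsilon\le4/\kappa^2$ | $5\kappa^2$, if $N=2$ |
| exact | any $B^0\succ0$ | $(\kappa-1)/(50\epsilon)$, if $\epsilon\le10^{-4}(\kappa-1)$ | $3+2(\kappa-1)/\epsilon$, if $N=2$ |
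| strong Wolfe | $\epsilon I\preceq B^0\preceq\epsilon^{-1}I$ | $C_1\epsilon^{-2}$, for small $\epsilon$ | $C_2\epsilon^{-2}$, for small $\epsilon$ |

The constants $C_1,C_2$ depend on $N$, $\kappa$ and the Wolfe parameters. In all our slow runs the unit trial step increases $f$, so trying it first does not help. To our knowledge, these are the first global complexity bounds for the method. The last row also shows that the dependence on the safeguard given by the trace and determinant argument is attained.

In section 2, we reduce the secant equation to one scalar function. Section 3 states the algorithm and its planar properties. Exact steps are treated in section 4 and strong Wolfe steps in section 5. Section 6 contains the conclusions.

## 2. Exponential secant equation on quadratics

Let $h=\|s^k\|$. The secant equation of [1, (2.10)–(2.15)] is $B^{k+1}s^k=y^k+\gamma s^k/h^2$, where

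$$\gamma=\mathcal A\,(g^{k+1})^Ts^k+\mathcal B\,(g^k)^Ts^k+\mathcal C\,(f^{k+1}-f^k).\tag{2.1}$$

With $D=(e^h-1)(2he^h-e^{2h}+1)$, the coefficients are

$$\mathcal A=\frac{(1-3h)e^{3h}+(4h^2+2h-1)e^{2h}+(-2h^2+h-1)e^h+1}{D},\qquad \mathcal C=\frac{2h^2e^h(e^h-1)^2}{D},$$

and $\mathcal B=-\mathcal A-\mathcal C$. On a quadratic, $f^{k+1}-f^k=\frac12(g^{k+1}+g^k)^Ts^k$. Hence

$$(y^k)^Ts^k+\gamma=\omega(h)\,(y^k)^Ts^k,\qquad \omega(h)=1+\mathcal A+\frac{\mathcal C}2=\frac{h\,Q(h)}{2(e^h-1)(\sinh h-h)},\tag{2.2}$$

where $Q(h)=(3-h)e^{2h}-(2h+4)e^h+h+1$. The true curvature is thus multiplied by a factor that depends only on the length of the step. This factor has a zero.

**Lemma 1.** *There is $h_*\in(1.89,1.9)$ with the following properties.*

*(i) The function $\omega$ decreases strictly from $1$ to $0$ on $(0,h_*]$ and is negative for $h>h_*$. Moreover, $\omega(1.4)>1/2$.*

*(ii) If $0<\omega(h)\le0.01$, then $h\ge1.88$ and $h_*-h\le\omega(h)$.*

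*Proof.* Write

$$\omega(h)=\frac{Q(h)}{h^2(e^h-1)}\cdot\frac{h^3}{2(\sinh h-h)}.$$

The second factor is positive and decreases from $3$. The numerator and denominator of the first factor are $\sum_{j\ge3}Q_jh^j/j!$ and $\sum_{j\ge3}j(j-1)h^j/j!$, where $Q_j=2^{j-1}(6-j)-2j-4$.

The ratios $Q_j/(j(j-1))$ begin with $\frac13,\frac13,\frac1{10},-\frac8{15}$. They continue to decrease, because $Q_{j+1}\le2Q_j<0$ for $j\ge6$. A quotient of power series with positive denominator coefficients and nonincreasing, nonconstant coefficient ratios is strictly decreasing for $h>0$ [14]. So the first factor decreases strictly from $1/3$. The values $Q(1.89)=0.027\ldots$, $Q(1.9)=-0.078\ldots$ and $\omega(1.4)=0.516\ldots$ complete (i).

On $[1.88,1.9]$ we have $Q''=(8-4h)e^{2h}-(2h+8)e^h<0$, and $Q'(1.88)<-9$. The factor multiplying $Q$ in (2.2) is decreasing and exceeds $0.12$ at $1.9$. Hence $\omega(h)\ge h_*-h$ on $[1.88,h_*]$. In particular $\omega(1.88)>0.01$, and (ii) follows. □

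We write $\omega^{-1}$ for the continuous inverse of $\omega$ on $(0,h_*]$.

## 3. Properties and algorithm

We study [1, Algorithm 1] with the BFGS update, which is the version tested there.

**Algorithm 1.** Choose $x^0$, a symmetric positive definite $B^0$, and constants $\alpha\in(0,\frac12)$, $\beta\in(\alpha,1)$, $\epsilon>0$. For $k=0,1,\dots$ do the following.

**Step 1.** Stop if $g^k=0$. Otherwise solve $B^kd^k=-g^k$.

**Step 2.** Take a step $s^k=\lambda^kd^k$, $\lambda^k>0$, that satisfies the strong Wolfe conditions

$$f^{k+1}\le f^k+\alpha(g^k)^Ts^k,\qquad|(g^{k+1})^Ts^k|\le\beta|(g^k)^Ts^k|.\tag{3.1}$$

**Step 3.** If $(y^k)^Ts^k+\gamma\ge\epsilon\|s^k\|^2$, call the step *corrected* and set $\hat y^k=y^k+\gamma s^k/\|s^k\|^2$. Otherwise set $\hat y^k=y^k$. Update

$$B^{k+1}=B^k-\frac{B^ks^k(B^ks^k)^T}{(s^k)^TB^ks^k}+\frac{\hat y^k(\hat y^k)^T}{(\hat y^k)^Ts^k}.\tag{3.2}$$

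**Remark 1.** In [1], the symbol $s^k$ denotes both the direction and the step. In the update we use the step, as the derivation of the secant equation requires. The difference quotient used for $g^k$ in [1] is exact for (1.2).

Put $\bar h_k=\|s^k\|$ and $\bar\rho_k=(s^k)^TAs^k/\bar h_k^2$. Let $\bar\omega_k=\omega(\bar h_k)$ for a corrected step, and $\bar\omega_k=1$ otherwise. By (2.2), a step is corrected exactly when $\omega(\bar h_k)\bar\rho_k\ge\epsilon$, and

$$\hat y^k=As^k-(1-\bar\omega_k)\bar\rho_ks^k,\qquad0<\bar\omega_k\le1.\tag{3.3}$$

So every $B^k$ is positive definite.

If a step is $\tau$ times the exact step, then (3.1) reads

$$\tau\le2(1-\alpha),\qquad|1-\tau|\le\beta.\tag{3.4}$$

In particular, exact steps are admissible.

We say that a run **stalls for $n$ iterations** if $f^n>f^0/2$ and $f(x^k+d^k)>f^k$ for all $k<n$. The first condition gives $K>n$. The second says that the exact value of $\lambda^k$ is below $1/2$. A line search that first tries $\lambda=1$ must then reject it, and one quadratic interpolation returns the exact step.

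The plane spanned by eigenvectors of $A$ for $1$ and $\kappa$ contains all iterates if it contains $x^0$ and is invariant under $B^0$. It therefore suffices to prove the lower bounds for $N=2$. Until the end of section 4, we work with $A=\operatorname{diag}(1,\kappa)$ and exact steps. Define

$$p(\theta)=(\cos\theta,-\sin\theta)^T,\qquad q(\theta)=(\sin\theta,\cos\theta)^T,$$

$$\rho(\theta)=1+(\kappa-1)\sin^2\theta,\qquad a(\theta)=(\kappa-1)\sin\theta\cos\theta,\qquad b=1-1/\kappa.$$

Then $Ap=\rho p-aq$, $q^TA^{-1}q=\rho/\kappa$, and $p(\theta-\phi)=p(\theta)\cos\phi+q(\theta)\sin\phi$. Let $c_k=1-f^{k+1}/f^k$.

**Lemma 2.** *Suppose that $x^{k+1}\ne0$, $s^k\parallel p(\theta)$ and $s^{k+1}\parallel p(\theta-\phi)$. Then*

$$\bar\omega_k\rho(\theta)\cos\phi=a(\theta)\sin\phi,\qquad c_{k+1}=\frac{\kappa\sin^2\phi}{\bar\rho_k\bar\rho_{k+1}}.\tag{3.5}$$

*If step $k$ is not corrected, or if $a(\theta)=0$, then $x^{k+2}=0$. Furthermore,*

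$$\lambda^1=\frac{c_1\det B^0}{\kappa\lambda^0},\qquad\lambda^{k+1}=\frac{\bar\omega_{k-1}c_{k+1}}{c_k}\quad(k\ge1).\tag{3.6}$$

*Proof.* As for the classical update [10], $(\hat y^k)^Td^{k+1}=-(s^k)^Tg^{k+1}=0$. Since $\hat y^k\parallel\bar\omega_k\rho p-aq$, this is the first identity. If $\bar\omega_k=1$ or $a=0$, the two steps are $A$-conjugate, so $x^{k+2}=0$.

As $g^{k+1}\parallel q(\theta)$, we have $2f^{k+1}=\|g^{k+1}\|^2\bar\rho_k/\kappa$. The next step lowers $2f$ by $\|g^{k+1}\|^2\sin^2\phi/\bar\rho_{k+1}$. This gives the second identity.

The Gram matrix of $s^k,s^{k+1}$ with respect to $B^{k+1}$ is diagonal, with entries $\bar\omega_k\bar\rho_k\bar h_k^2$ and $\lambda^{k+1}\bar\rho_{k+1}\bar h_{k+1}^2$. Hence $\det B^{k+1}=\kappa\bar\omega_k\lambda^{k+1}/c_{k+1}$. The standard determinant formula for (3.2) gives

$$\det B^{k+1}=\frac{(\hat y^k)^Ts^k}{(s^k)^TB^ks^k}\det B^k=\frac{\bar\omega_k}{\lambda^k}\det B^k.$$

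Comparing the two expressions proves (3.6). □

We construct slow runs backwards. A *chain* is a sequence of nonzero points $z_j=(\xi_j,t_j)^T$ with

$$Az_j=G_jq(\theta_j),\qquad z_{j+1}=z_j+\sigma_jh_jp(\theta_j),\qquad G_j,h_j>0,\quad\sigma_j=\pm1.$$

Thus each segment is tangent at $z_j$ to a level curve of $f$. Put $r_j^2=2f(z_j)$, $\rho_j=\rho(\theta_j)$, $a_j=a(\theta_j)$, and choose the angles so that $\phi_j=\theta_j-\theta_{j-1}\in(-\pi,\pi)$. Directly from the definitions,

$$\xi_j=G_j\sin\theta_j,\quad\kappa t_j=G_j\cos\theta_j,\quad\kappa r_j^2=\rho_jG_j^2,\quad r_{j+1}^2=r_j^2+h_j^2\rho_j,\tag{3.7}$$

$$G_{j+1}\sin\phi_{j+1}=\sigma_jh_j\rho_j,\qquad G_{j+1}\cos\phi_{j+1}=G_j-\sigma_jh_ja_j.\tag{3.8}$$

By (3.5), the curvature factor needed to produce the turn at $z_j$ is

$$\omega_j:=\frac{a_j\tan\phi_j}{\rho_j}=b\,\frac{\sigma_{j-1}\xi_jh_{j-1}}{r_j^2}\cdot\frac{\rho_{j-1}\cos\theta_j}{\cos\phi_j}.\tag{3.9}$$

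It depends only on $z_{j-1}$ and $z_j$, so we can use it to choose $h_j$.

**Lemma 3.** *Let $z_0,\dots,z_n$ be a chain with $\omega(h_j)=\omega_j$ and $\omega_j\rho_j\ge\epsilon$ for $1\le j<n$. Then there is $B^0\succ0$ such that Algorithm 1 with exact steps generates $x^k=z_{n-k}$, $0\le k\le n$. Every positive multiple of $B^0$ does the same. If $G_{n-1}=\sigma_{n-1}h_{n-1}a_{n-1}$, we may take $B^0=I$. For $2\le j<n$,*

$$\lambda^{n-j+1}=\omega_j\,\frac{h_{j-2}^2\,\rho_{j-2}\,r_j^2}{h_{j-1}^2\,\rho_{j-1}\,r_{j-1}^2}.\tag{3.10}$$

*Proof.* The point $z_{j-1}$ minimizes $f$ on the line through $z_j$ and $z_{j-1}$. Hence $z_{n-1}-z_n$ is a descent direction at $z_n$, and some $B^0\succ0$ maps it to $-Az_n$. Under the stated equality, (3.8) shows that it is parallel to $Az_n$.

For $j\ge1$, the step arriving at $z_j$ is corrected. By (3.5) and (3.9), the next direction is parallel to $p(\theta_{j-1})$, so the next iterate is $z_{j-1}$. Formula (3.10) is (3.6) with the indices reversed. □

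## 4. Complexity analysis with exact steps

We begin with the upper bounds.

**Proposition 1.** *For $N=2$ and exact steps, $K\le3+2(\kappa-1)/\epsilon$. If $B^0=I$, then also $K\le5\kappa^2$.*

*Proof.* Let $f^n>f^0/2$ with $n\ge2$. Then $\sum_{k<n}c_k<\ln2$, and steps $0,\dots,n-2$ are corrected by Lemma 2. Fix $k\le n-2$. After a reflection, we may take $\theta,\phi\in(0,\pi/2)$ in (3.5). Put $\eta=\bar\omega_k\bar\rho_k=a(\theta)\tan\phi$, so that $\epsilon\le\eta\le\bar\rho_k$.

If $\phi\le\theta$, then

$$\bar\rho_k-\bar\rho_{k+1}=\big(a(\theta)+a(\theta-\phi)\big)\tan\phi\ge\epsilon.$$

If $\phi>\theta$, expanding $p(\theta-\phi)$ in the basis $p(\theta),q(\theta)$ gives

$$\bar\rho_k-\bar\rho_{k+1}\ge2\eta\cos^2\phi-(\kappa-1)\sin^2\phi\ge\epsilon-(\kappa-1+\epsilon)\sin^2\phi.$$

In this case define $\phi'\in[\phi,\pi/2)$ by $a(\theta)\tan\phi'=\rho(\theta)$. The vectors $p(\theta)$ and $p(\theta-\phi')$ are $A$-conjugate, so

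$$\bar\rho_k\bar\rho_{k+1}\le\rho(\theta)\rho(\theta-\phi')=\kappa\sin^2\phi'\le\kappa.$$

Therefore $\sin^2\phi\le c_{k+1}$ by (3.5).

In both cases $\epsilon\le\bar\rho_k-\bar\rho_{k+1}+(\kappa-1+\epsilon)c_{k+1}$. Summation gives $(n-1)\epsilon\le\kappa-1+(\kappa-1+\epsilon)\ln2$, which proves the first bound.

Now let $B^0=I$. Since the first step is corrected,

$$2f^0\le\|g^0\|^2=\bar h_0^2\bar\rho_0^2<4\kappa^2.$$

A step of length at least $1$ lowers $2f$ by at least $1$, so fewer than $2\kappa^2$ of the first $n$ steps are that long.

If $k\le n-2$ and $\bar h_k<1$, then $\eta>\bar\rho_k/2$ by Lemma 1. The next direction is parallel to $d=q+(a/\eta)p$, and

$$d^TAd=q^TAq-2a^2/\eta+\bar\rho_ka^2/\eta^2\le\kappa.$$

That step lowers $2f$ by $\|g^{k+1}\|^2/d^TAd$, so $c_{k+1}\ge1/\kappa$. There are fewer than $\kappa$ such indices. Hence $K\le2\kappa^2+\kappa+2\le5\kappa^2$. □

The slow run for $B^0=I$ has two phases. It first follows a level ellipse from near the tip to the minor axis. It then crosses that axis back and forth with steps of length almost $h_*$, each lowering $f$ by less than $2$. We build the second phase first.

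**Proposition 2.** *Let $R\ge100$ and let $T\le R^2/4$ be a positive integer. Start a chain with $r_0=R$, $\xi_0=h_*/2$, $|\theta_0|<\pi/2$ and $h_0=h_*$. Take $\sigma_j=(-1)^{j+1}$ for $j<T$, and $h_j=\omega^{-1}(\omega_j)$ for $1\le j\le T$. This chain is well defined and continuous in $R$. For $1\le j\le T$, it satisfies $t_j>0$ and*

$$0.55\le(-1)^j\xi_j\le1.35,\qquad\frac b{r_j^2}\le\omega_j\le\frac{2.6\,b}{r_j^2},\qquad3.53\le r_j^2-r_{j-1}^2\le3.62.\tag{4.1}$$

*Proof.* At a point with $|\xi|\le1.35$, $t>0$ and $r\ge100$, (3.7) gives

$$\sin^2\theta=\frac{\rho\xi^2}{\kappa r^2},\qquad\rho=(1-b\xi^2/r^2)^{-1}\le1.0002,\qquad|\theta|\le0.014.\tag{4.2}$$

Suppose the claims hold up to $j<T$. For $i\le j$, Lemma 1 and (4.2) give $h_i\ge1.88$ and

$$0\le e_i:=h_*-h_i\cos\theta_i\le\frac{2.6\,b}{R^2}+\frac{1.8}{\kappa R^2}\le\frac3{R^2}.$$

The numbers $u_i=(-1)^i\xi_i-h_*/2$ satisfy $u_0=0$ and $u_{i+1}=-u_i-e_i$. The errors enter with alternating signs, so

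$$|u_{j+1}|\le\frac{3(T+1)}{2R^2}<0.38.$$

This gives the bound on $\xi_{j+1}$. Also $t_{j+1}=t_j+h_j|\sin\theta_j|>0$. By (4.2), the last factor in (3.9) lies in $[0.99,1.01]$, which gives the bounds on $\omega_{j+1}$. The last bound in (4.1) follows from (3.7). All operations in the construction are continuous in $R$. □

For the first phase, write $X_j=h_j\rho_j/r_j$.

**Proposition 3.** *Let $\kappa\ge10^5$, $T=2\lfloor\kappa^2/200\rfloor$, $R_1=0.39\kappa$, $R_2=0.42\kappa$ and $R\in[R_1,R_2]$. Continue the chain of Proposition 2 with $\sigma_j=1$ and $h_j=\omega^{-1}(\omega_j)$, for $j\ge T$, as long as $\theta_j\le\pi/4$. The continuation is well defined and has a last such index $M(R)$. For $1\le j\le M(R)$,*

$$r_j<0.47\kappa,\qquad4/\kappa^2<\omega_j\le\min\{\tfrac12,X_{j-1}\},\qquad h_j>1.4.\tag{4.3}$$

*Moreover, $M(R_2)\ge M(R_1)+2$.*

*Proof.* For $j\le T$, (4.3) follows from (4.1), which gives $r_T\le0.462\kappa$. Since $T$ is even, $\theta_T>0$. The angles increase from then on, by (3.8).

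Let $j>T$ and $\theta_j\le\pi/4$, and assume (4.3) for smaller indices. As $0<\phi_j<\theta_j$ and $\xi_j\le r_j$, (3.9) gives $0<\omega_j\le X_{j-1}$. If $\tan\theta_{j-1}\le1/3$, then $X_{j-1}\le1.9(1+0.1\kappa)/R_1<1/2$. Otherwise, with $u=\tan\theta_j\le1$,

$$\omega_j\le\frac{\tan\phi_j}{\tan\theta_j}\le\frac{3u-1}{u(3+u)}\le\frac12.$$

So $h_j$ is defined and exceeds $1.4$.

Next, with sums over $T\le i<j$,

$$\sum h_i\cos\theta_i=\xi_j-\xi_T\le r_j,\qquad\sum h_i\sin\theta_i=t_T-t_j\le r_T/\sqrt\kappa.$$

Consequently

$$r_j^2-r_T^2=\sum h_i^2(\cos^2\theta_i+\kappa\sin^2\theta_i)\le1.9\,r_j+1.35\sqrt\kappa\,r_T.$$

Dividing by $r_j+r_T$ gives $r_j\le r_T+0.003\kappa<0.47\kappa$. Since $\xi_j\ge\xi_{T+1}>2$, (3.9) gives $\omega_j\ge b/r_j^2>4/\kappa^2$. This proves (4.3).

We now count the segments with $T\le i<j$. If $\sin\theta_i\le0.04$, then $\omega_i\le0.01$ by (4.1) or (4.3), so the segment increases $\xi$ by more than $1.87$. If $\sin\theta_i>0.04$, then $t_i=\xi_i\cot\theta_i/\kappa<12$, and the segment decreases $t$ by more than $0.056$. Since $t_j>0$, we obtain

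$$j-T\le r_j/1.87+215.$$

Thus $M(R)$ is finite. For $R=R_1$, we have $r_T\le0.434\kappa$, so $M(R_1)-T\le0.236\kappa$.

For $R=R_2$, we have $r_T\ge0.46\kappa$. With $M=M(R_2)$, the angle $\theta_{M+1}$ lies in $(\pi/4,5\pi/4)$, so $-1.9<t_{M+1}<\xi_{M+1}/\kappa<1$. Hence $\xi_{M+1}^2\ge r_T^2-3.61\kappa$, and

$$0.459\kappa\le\xi_{M+1}\le1.35+1.9(M+1-T).$$

It follows that $M(R_2)-T\ge0.241\kappa$, which proves the last claim. □

**Theorem 1.** *Apply Algorithm 1 to (1.2) with exact steps and $B^0=I$. If $N=2$, then $K\le5\kappa^2$. If $N\ge2$, $\kappa\ge10^5$ and $\epsilon\le4/\kappa^2$, there is a starting point from which the run stalls for more than $\kappa^2/100$ iterations.*

*Proof.* The upper bound is Proposition 1. For the lower bound, we choose $R$ so that the chain ends with a reversed steepest descent step.

For $j\ge T$, let $S_j=\{R\in[R_1,R_2]:M(R)\ge j\}$. By induction, $S_j$ is closed and $z_j,h_j,\theta_j,\theta_{j+1}$ are continuous on it. Since the angles increase, a point of $S_j$ with $\theta_j<\pi/4$ is interior to $S_j$ relative to $[R_1,R_2]$.

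Put $i=M(R_1)+1$, and let $[R',R_2]$ be the component of $S_i$ containing $R_2$. As $R_1\notin S_i$, we have $\theta_i=\pi/4$ at $R'$. There, (3.7) and (4.3) give

$$G_i\le0.47\sqrt2\,\kappa<0.7(\kappa-1)<h_ia_i.$$

At $R_2$ we have $\theta_{i+1}\le\pi/4$, so $G_i>h_ia_i$ by (3.8). Hence $G_i=h_ia_i$ for some $R\in(R',R_2)$.

For this $R$, Lemma 3 applies with $B^0=I$ and $n=i+1\ge T+2>\kappa^2/100$. The objective is not halved, because

$$2f^0\le(0.47\kappa)^2+3.61\kappa<2R^2=4f^n.$$

It remains to show that $\lambda^k<1/2$ for $k<n$. From $G_i=h_ia_i$, $a_i^2\le\kappa\rho_i$ and (3.7), we get $\rho_i\ge r_i/h_i>2$. So $\lambda^0=1/\rho_i<1/2$. By (3.6), $\lambda^1\le c_1\le3.61\kappa/R^2<1/2$.

Let $\lambda$ be any of the remaining step sizes (3.10), and note that $r_j^2/r_{j-1}^2<1.001$. The bound $\omega_j\le X_{j-1}$ gives $\lambda\le1.36X_{j-2}$, which suffices if $X_{j-2}\le0.36$. Otherwise $j-2>T$, and

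$$\frac{t_{j-1}}{t_{j-2}}=1-\frac{h_{j-2}\,\kappa\sin\theta_{j-2}\tan\theta_{j-2}}{\xi_{j-2}}\le1-\frac{h_{j-2}(\rho_{j-2}-1)}{r_{j-2}}\le0.641.$$

Also $\tan\theta_{j-1}\le1/2$, since otherwise $t_j<2\xi_{j-1}/\kappa-0.62<\xi_j/\kappa$, contrary to $\theta_j\le\pi/4$. By (3.7),

$$\frac{\rho_{j-2}}{\rho_{j-1}}\le\frac{G_{j-1}^2}{G_{j-2}^2}\le1.25\cdot0.641^2<0.52.$$

Therefore $\lambda\le\frac12(1.9/1.4)^2\cdot0.52\cdot1.001<1/2$. □

**Remark 2.** Take $F(x)=(x_1,400x_2)^T$, with the values $B^0=I$ and $\epsilon=10^{-10}$ used in [1]. By Theorem 1, there is a starting point from which the method with exact steps has not halved $f$ after $2.5\times10^8$ iterations. Classical BFGS with exact steps finds the solution in at most two. Steepest descent with exact steps contracts $f$ by at least the factor $((\kappa-1)/(\kappa+1))^2$ [4], so it halves $f$ within $28\,000$ iterations from every starting point.

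For general initial matrices, no ill-conditioning of $A$ is needed.

**Theorem 2.** *Apply Algorithm 1 to (1.2) with exact steps. If $N=2$, then $K\le3+2(\kappa-1)/\epsilon$ for all initial data. If $N\ge2$ and $\epsilon\le10^{-4}(\kappa-1)$, there are $x^0$ and $B^0\succ0$ for which the run stalls for at least $(\kappa-1)/(50\epsilon)$ iterations.*

*Proof.* The upper bound is Proposition 1. Put $\zeta=\epsilon/(\kappa-1)$ and $n=\lceil1/(50\zeta)\rceil$. Start a chain with $\theta_0=\pi/6$, $G_0=\rho_0/(2\zeta)$ and $h_0=h_*$. Take all $\sigma_j=1$, and $h_j=\omega^{-1}(\omega_j)$ for $j\ge1$. Here $\rho_0=(\kappa+3)/4$, and (3.7) gives $r_0^2\ge3\rho_0/(16\zeta^2)$. We claim that, for $j\le n$,

$$\pi/6\le\theta_j\le\pi/3,\qquad r_j^2<2r_0^2,\qquad1.88\le h_j\le h_*.$$

These bounds imply $\rho_0\le\rho_j\le3\rho_0$, $G_0/\sqrt3\le G_j\le\sqrt2\,G_0$ and $h_ja_j\le3.8\rho_0$. Then (3.8) gives

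$$2.6\,\zeta\le\tan\phi_{j+1}\le20\,\zeta.$$

In at most $n$ steps, the angle therefore increases by less than $0.41$, and $r^2$ by less than $0.22\rho_0/\zeta<r_0^2$. Moreover,

$$\omega_{j+1}\le20\sqrt3\,\zeta<0.01,\qquad\omega_{j+1}\rho_{j+1}\ge0.43(\kappa-1)\cdot2.6\,\zeta>\epsilon.$$

By Lemma 1, this closes the induction.

Lemma 3 now gives a run with $f^n>f^0/2$. Formula (3.10) gives $\lambda^k<1/2$ for $2\le k<n$. Replacing $B^0$ by a small positive multiple makes $\lambda^0$ and $\lambda^1$ smaller than $1/2$ as well, by (3.6). □

## 5. Complexity analysis with Wolfe steps

The upper bound is an application of the argument of Powell [5] and Byrd and Nocedal [6].

**Proposition 4.** *Let $N\ge2$, $\epsilon\le1/2$ and $\epsilon I\preceq B^0\preceq\epsilon^{-1}I$. Every run of Algorithm 1 on (1.2) that reaches an index $n\ge2N\ln(1/\epsilon)$ satisfies*

$$f^n\le f^0\exp\Big(-\frac{(1-\beta^2)\epsilon^2n}{11\kappa^5}\Big).\tag{5.1}$$

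*Proof.* Let $m_k=(s^k)^TB^ks^k/\|s^k\|^2$, and let $\vartheta_k$ be the angle between $s^k$ and $-g^k$. By (3.3) and Step 3, $\|\hat y^k\|\le\kappa\|s^k\|$ and $(\hat y^k)^Ts^k\ge\epsilon\|s^k\|^2$. The trace and determinant of (3.2) give

$$\operatorname{tr}B^n+\sum_{k<n}\frac{m_k}{\cos^2\vartheta_k}\le\frac{N+n\kappa^2}{\epsilon},\qquad\det B^n\ge\frac{\epsilon^{N+n}}{\prod_{k<n}m_k}.$$

Since $\det B^n\le(\operatorname{tr}B^n/N)^N$ and $n\ge N$, the geometric mean of the $m_k$ is at least

$$\epsilon^{1+2N/n}(1+n\kappa^2/N)^{-N/n}\ge\frac{\epsilon}{2e\kappa^2}.$$

The geometric mean of the $m_k/\cos^2\vartheta_k$ is at most $2\kappa^2/\epsilon$. Hence $\sum_{k<n}\cos^2\vartheta_k\ge n\epsilon^2/(11\kappa^4)$.

By (3.4), each step achieves at least the fraction $1-\beta^2$ of the exact decrease. Thus $f^k-f^{k+1}\ge(1-\beta^2)f^k\cos^2\vartheta_k/\kappa$, and (5.1) follows. □

By Theorem 2, exact steps in the plane cannot attain the order $\epsilon^{-2}$. An arbitrarily small fixed overshoot in every second step can.

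**Theorem 3.** *Fix $N\ge2$, the quadratic (1.2) and the Wolfe parameters. There are $C_1,C_2,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Every run of Algorithm 1 with $\epsilon I\preceq B^0\preceq\epsilon^{-1}I$ has $K\le C_2\epsilon^{-2}$, and some such run stalls for at least $C_1\epsilon^{-2}$ iterations.*

*Proof.* The upper bound follows from (5.1). For the lower bound, let $A=\operatorname{diag}(1,\kappa)$ and $H^k=(B^k)^{-1}$. Fix $\bar\delta\in(0,\frac14]$ with $\bar\delta/(1-\bar\delta)<\min\{\beta,1-2\alpha\}$.

*One step far from the solution.* Put $p=d^k/\|d^k\|$, and let $q\perp p$ be a unit vector with $G=q^Tg^k>0$. Write $\rho=p^TAp$, $\mu=\rho h_*$ and $q^TAp=\sigma\nu$, where $\sigma=\pm1$. We consider only states with $\nu\ge(\kappa-1)/4$. Define $\delta$ and $Z$ by

$$p^Tg^k=-(1-\delta)\mu,\qquad q^TH^kq=\frac{\mu Z}{\nu G}.$$

Given a control $u>0$, choose the step length $h$ so that

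$$\omega(h)\rho=\eta:=\mu\nu u/G.$$

We assume for now that the step is corrected, and verify this at the end. Put

$$v=1-\sigma\delta/u,\qquad P=\delta-\sigma Zv.$$

Below, $\delta\in\{0,\bar\delta\}$, and $u,Z,P$ lie in fixed compact subsets of $(0,\infty)$. All $O$-terms are uniform over these sets as $G\to\infty$.

Lemma 1 gives $h=h_*+O(1/G)$. Hence

$$g^{k+1}=\big(\delta\mu+O(1/G)\big)p+\big(G+O(1)\big)q,\qquad\hat y^k=h(\eta p+\sigma\nu q).$$

The inverse form of (3.2) reduces to

$$H^{k+1}=\frac{\mu Z}{\nu G}\,ww^T+\frac{pp^T}{\eta},\qquad w=q-\frac{\sigma\nu}{\eta}\,p.$$

Since $w^Tg^{k+1}=Gv+O(1)$, we obtain $\det H^{k+1}=Z/(\nu^2u)$ and

$$d^{k+1}=-\frac{GP}{\nu u}\,p+O(1),\qquad(g^{k+1})^TH^{k+1}g^{k+1}=\frac{\mu G}{\nu u}(uZv^2+\delta^2)+O(1).\tag{5.2}$$

Mark the new state by a subscript $+$. Then $p_+=-p+O(1/G)$, $q_+=q+O(1/G)$, $G_+=G+O(1)$ and $\sigma_+=-\sigma$. In two dimensions,

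$$q_+^TH^{k+1}q_+=\det H^{k+1}\cdot\frac{(g^{k+1})^TH^{k+1}g^{k+1}}{\|d^{k+1}\|^2}.$$

Together with (5.2), this gives

$$1-\delta_+=\frac{uZv^2+\delta^2}{P}+O(1/G),\qquad Z_+=\frac{Z(1-\delta_+)}{P}+O(1/G).\tag{5.3}$$

The exact value of $\delta_+$ is continuous in $u$.

*Two alternating types of state.* Define

- type I: $\sigma=-1$, $\delta=0$, $Z\in[1,3/\bar\delta^2]$;
- type II: $\sigma=1$, $\delta=\bar\delta$, $Z\in[\frac12,1]$.

In type I, we have $v=1$ and $P=Z$, so $1-\delta_+=u+O(1/G)$. For large $G$, some $u\in[\frac12,1]$ gives $\delta_+=\bar\delta$ exactly. Then $Z_+=1-\bar\delta+O(1/G)$, and the new state has type II.

In type II, let $P$ range over $[\bar\delta^2/2,\bar\delta]$. This corresponds to $v=(\bar\delta-P)/Z\in[0,\frac12]$ and $u=\bar\delta/(1-v)\in[\bar\delta,2\bar\delta]$. The main term of $1-\delta_+$ in (5.3) is at least $2$ at one endpoint and equals $\bar\delta$ at the other. So for large $G$, some control gives $\delta_+=0$ exactly. Then $Z_+=Z/P+O(1/G)\in[1,3/\bar\delta^2]$, and the new state has type I.

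Each chosen step is $1/(1-\delta)+O(1/G)$ times the exact step, so it satisfies (3.4). By (5.2), the new direction has length of order $G$, whereas the exact step along it has length at most $h_*$. Thus the unit step increases $f$.

*Start and duration.* Take $p=(1,-1)^T/\sqrt2$, $q=(1,1)^T/\sqrt2$ and

$$g^0=G_0q-\mu p,\qquad x^0=A^{-1}g^0,\qquad B^0=\frac{\nu G_0}{\mu}\,qq^T+\frac{g^0(g^0)^T}{\mu G_0}.$$

Then $d^0=G_0p$, and the state has type I with $Z=1$. Also $\det B^0=\nu=(\kappa-1)/2$ and $\operatorname{tr}B^0=O(G_0)$.

Choose a small constant $\varrho>0$. For large $G_0$, a state of either type with $\|x^k-x^0\|\le\varrho G_0$ has $G_0/2\le G\le2G_0$ and $f^k>f^0/2$. It also has $\nu\ge(\kappa-1)/4$, because $q=g^k/\|g^k\|+O(1/G_0)$. So the construction continues while the iterates remain in this ball.

Consecutive steps satisfy $s^k+s^{k+1}=O(1/G_0)$, so

$$\|x^k-x^0\|\le h_*+O(k/G_0).$$

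The iterates therefore remain in the ball for at least $cG_0^2$ steps, with $c>0$ independent of $G_0$.

Finally, there is a constant $C$ such that $\eta\ge1/(CG_0)$ in all these steps, and the eigenvalues of $B^0$ lie in $[1/(CG_0),CG_0]$. Set $G_0=1/(C\epsilon)$. Then every step is corrected, $B^0$ is in the stated class, and the run stalls for at least $C_1\epsilon^{-2}$ iterations. For $N>2$, extend $B^0$ by the identity. □

**Remark 3.** The initial matrix alone does not explain Theorem 3. For classical BFGS, $(y^k)^Ts^k\ge\|s^k\|^2$ and $\|y^k\|^2\le\kappa(y^k)^Ts^k$. The proof of Proposition 4 then gives $K=O(\epsilon^{-1/2})$ for the same class of initial matrices.

## 6. Conclusions

On a quadratic, the exponential secant equation reports zero curvature at the step length $h_*\approx1.89$, and the method can repeatedly produce steps of almost that length. With exact steps in two variables, this leads to worst-case halving times of order $\kappa^2$ from the identity matrix and $(\kappa-1)/\epsilon$ from an arbitrary matrix, in the parameter ranges of Theorems 1 and 2. With strong Wolfe steps and the initial matrices of Theorem 3, the order is $\epsilon^{-2}$ in every fixed dimension $N\ge2$.

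Our slow runs use specially chosen initial data, and we make no claim about typical starting points or floating-point computations. The exact worst-case order for exact steps in dimension $N\ge3$ is not determined here. The effect disappears if the model space contains $\tau$, for example for $a+b\tau+ce^\tau$, because the correction then vanishes on every quadratic.
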